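\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\one}[1]{\mathds 1\{#1\}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\Kloc}{K_{\mathrm{loc}}}
\newcommand{\dloc}{d_{\mathrm{loc}}}
\let\epsilon\varepsilon

\title{Crossing the neighborhood:\\ The price of many outcomes in easy partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
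A partial monitoring game is easy if its minimax regret over $n$ rounds has order $\sqrt n$.
We construct a nondegenerate easy game with $E$ outcomes and one bit of feedback whose minimax regret is $\Omega(E^{3/2}\sqrt n)$. For bounded feedback alphabets we show that this is the worst case up to logarithmic factors, however many actions there are.
For the point-locally observable games studied by \citet{LS19a}, the asymptotic worst case is only $\Theta(E\sqrt n)$.
Their bound for that class can therefore be improved to depend on the dimension, and the improvement cannot be extended to locally observable games.
\end{abstract}

\section{Introduction}

In partial monitoring a learner tries to keep its losses small while seeing only a signal that need not determine them \citep{Rus99}. We study the finite adversarial model, with $K$ actions, $E$ outcomes and $F$ feedback symbols.

The role of the horizon is understood. Building on \citet{PS01}, \citet{CLS06}, \citet{FR12} and \citet{BFPRS14}, among others, \citet{LS19a} showed that every game has minimax regret $0$, $\tilde\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$. They gave separate algorithms for two classes of easy games. In a \emph{locally observable} game the learner can compare neighboring actions. In a \emph{point-locally observable} game, a notion that goes back to \citet{Bar13}, it can compare any two actions that are simultaneously optimal. For the second class they proved an asymptotic bound $O(F\sqrt{\Kloc n\log K})$ with $\Kloc\le K$. Their bound for the first class contains arbitrarily large game-dependent constants. These were later removed: nondegenerate locally observable games have regret $O(FK^{3/2}\sqrt{n\log K})$ \citep{LS19b,LS20}, and $\tilde O(FK\sqrt{En})$ in the stochastic setting \citep{BQJZ26}. One might now suspect that the two classes differ only in how hard they are to analyze. We show that they differ in their regret.

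The difference appears when there are many more actions than outcomes. With bandit feedback, the number of actions can then be replaced by the dimension \citep{DHK07}. Bounds of this kind for partial monitoring involve game-dependent alignment constants \citep{KLK23,DEC25}. The largest lower bounds we know for nondegenerate easy games are linear in $E$. One comes from a two-action game with $E=2F-2$ \citep[Theorem~5]{LS19a}, and another from the hypercube bandit.

\paragraph{Contributions}
\begin{itemize}
\item We give a nondegenerate locally observable game with binary feedback and minimax regret $\Omega(E^{3/2}\sqrt n)$. More generally, when the loss vectors span $d$ dimensions the regret can be $\Omega(Fd^{3/2}\sqrt n)$.
\item We prove that point-locally observable games have asymptotic regret $O(Fd\sqrt n)$, with no logarithmic factors. The same theorem replaces $\Kloc$ in the bound above by a local dimension. The two classes are therefore polynomially separated.
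\item We prove that all nondegenerate locally observable games have regret $O(E^{3/2}\sqrt{Fn}\log^2n)$. For bounded $F$, our lower bound is thus tight up to logarithmic factors.
\end{itemize}

\paragraph{Problem setup}
Let $[n]=\{1,\dots,n\}$, let $e_i$ be a standard basis vector and let $\norm{\cdot}$ be the Euclidean norm. A game $G=(\cL,\Phi)$ consists of known matrices $\cL\in[0,1]^{K\times E}$ and $\Phi\in[F]^{K\times E}$. An adversary fixes outcomes $i_1,\dots,i_n\in[E]$. In round $t$ the learner plays $A_t\in[K]$, suffers $\cL_{A_ti_t}$ and sees only $\Phi_t=\Phi_{A_ti_t}$. Write $u_t=e_{i_t}$, let $\ell_a$ be row $a$ of $\cL$ and put $\ell_{ab}=\ell_a-\ell_b$. The minimax regret is
\[
R_n^*(G)=\inf_{\text{policies}}\ \max_{i_1,\dots,i_n}\ \max_{a\in[K]}\ \E\left[\sum_{t=1}^n\ip{\ell_{A_t}-\ell_a,u_t}\right].
\]
By the minimax theorem, $R_n^*(G)$ equals the largest Bayes-optimal regret over all priors on $[E]^n$ \citep[Theorem~1]{LS19b}. For upper bounds we therefore fix a prior and let the learner use it. Let $\cF_t$ contain the learner's observations and random choices up to the end of round $t$, and let $\bar u_t=\E[u_t\mid\cF_{t-1}]$.

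\paragraph{Cell decomposition}
The \emph{cell} $C_a$ is the set of distributions $u$ on $[E]$ for which $a$ minimizes $\ip{\ell_a,u}$. An action is \emph{Pareto optimal} if its cell has dimension $E-1$, and \emph{degenerate} if its cell is nonempty and of lower dimension. We call a game \emph{nondegenerate} if it has no degenerate actions and no two actions have the same loss vector. Two Pareto optimal actions are \emph{neighbors} if their cells meet in dimension $E-2$, and \emph{weak neighbors} if their cells meet at all.

Let $\cA$ contain one action for each Pareto optimal loss vector. We assume $|\cA|\ge2$, since otherwise $R_n^*(G)=0$. Every distribution has an optimal action in $\cA$, and the neighbor graph on $\cA$ is connected. Let $\cX$ be the convex hull of $\{\ell_a:a\in\cA\}$ and let $d\le E$ be its dimension. Define
\[
m(w)=\min_{x\in\cX}\ip{x,w}\,,\qquad \Delta_t(x)=\ip{x,\bar u_t}-m(\bar u_t)\,.
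\]
A \emph{greedy} action in round $t$ is an $a\in\cA$ with $\Delta_t(\ell_a)=0$. Among sets of mutual weak neighbors in $\cA$, let $\Kloc$ be the largest size and $\dloc$ the largest dimension of the affine hull of the loss vectors. Then $\dloc\le\min\{d,\Kloc-1\}$.

\paragraph{Observability}
Actions $a,b$ are \emph{pairwise observable} if there are $f,g:[F]\to\R$ with $\cL_{ai}-\cL_{bi}=f(\Phi_{ai})-g(\Phi_{bi})$ for all $i$. A nondegenerate game is \emph{locally observable} if all pairs of neighbors are pairwise observable. A game is \emph{point-locally observable} if the same holds for all pairs of weak neighbors.

A \emph{cut} of $(a,b)$ is a nonzero vector $\psi\in\{-1,0,1\}^E$ of the form
\[
\psi_i=\one{\Phi_{ai}\in S}-\one{\Phi_{bi}\in S'}\,,\qquad S,S'\subseteq[F]\,.
\]
The next lemma refines the bound on estimation functions in \citet[Lemma~9]{LS19a}.

\begin{lemma}\label{lem:cut}
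If $a,b$ are pairwise observable, then $\ell_{ab}=\sum_jc_j\psi_j$ for at most $2F$ cuts $\psi_j$ of $(a,b)$, where $0<c_j\le\norm{\ell_{ab}}_\infty$ and $\sum_jc_j\norm{\psi_j}\le\sqrt{2F}\,\norm{\ell_{ab}}$.
\end{lemma}

\begin{proof}
List the values taken by $f$ or $g$ as $\theta_0<\theta_1<\cdots$. Put $c_j=\theta_j-\theta_{j-1}$ and $\psi_{ji}=\one{f(\Phi_{ai})\ge\theta_j}-\one{g(\Phi_{bi})\ge\theta_j}$, and discard the zero vectors. Then $\ell_{ab}=\sum_jc_j\psi_j$. For each $i$ the nonzero $\psi_{ji}$ share a sign, so $\sum_jc_j|\psi_{ji}|=|\cL_{ai}-\cL_{bi}|$. This gives $c_j\le\norm{\ell_{ab}}_\infty$ and $\sum_jc_j^2\norm{\psi_j}^2\le\norm{\ell_{ab}}^2$. Now apply Cauchy--Schwarz.
\end{proof}

\paragraph{Example}
The smallest member of the family behind our lower bound is
\[
\cL=\begin{pmatrix}
0&1/2&1&0&0\\ 1/2&0&1&0&0\\ 1&0&1/2&0&0\\ 1&1/2&0&0&0\\ 1/2&1&0&0&0\\ 0&1&1/2&0&0
\end{pmatrix},\qquad
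\Phi=\begin{pmatrix}
1&2&1&1&2\\ 2&1&1&1&2\\ 1&1&2&1&2\\ 1&2&1&1&2\\ 2&1&1&1&2\\ 1&1&2&1&2
\end{pmatrix}.
\]
The neighbor graph is the cycle through the rows in order. Along each edge the loss difference is $\pm\frac12$ times the feedback difference, so the game is locally observable. All actions are optimal under the uniform distribution. Yet rows $1$ and $4$ have the same feedback and are not pairwise observable. To compare them the learner has to go around the cycle.

\section{Separation theorem}

With binary feedback our results take the following form. The number of actions is unrestricted.

\begin{theorem}\label{thm:main}
Consider games with $F=2$ and $E\ge6$ outcomes.
\begin{enumerate}
\item[(a)] Some nondegenerate locally observable game has $R_n^*(G)\ge E^{3/2}\sqrt n/310$ for all $n\ge E^3$.
\item[(b)] Every nondegenerate locally observable game has $R_n^*(G)\le640E^{3/2}\sqrt{2n}\log^2n$ for all $n\ge2$.
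\item[(c)] Every point-locally observable game has $\limsup_nR_n^*(G)/\sqrt n\le36E$, and some such game has $\liminf_nR_n^*(G)/\sqrt n\ge E/48$.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~\ref{thm:lower} with $N=E-2\ge2E/3$ and $k=\lfloor N/4\rfloor\ge N/7$. Part (b) is a case of Theorem~\ref{thm:local}. Part (c) follows from Theorem~\ref{thm:point} and Remark~\ref{rem:cube}.

\section{Lower bound for locally observable games}

\paragraph{The reserve game}
Fix $F\ge2$ and $1\le k\le N-2$. The learner shortlists $k$ of $N$ candidates and names one more as a reserve. Formally, an action is a vector $a\in\{0,\frac12,1\}^N$ with exactly $k$ zeros and exactly one coordinate $j(a)$ equal to $\frac12$. The outcomes are the pairs $(i,z)$ with $i\in[N]$ and $z\in[F-1]$, together with the pairs $(0,z)$ with $z\in[F]$. With the convention $a_0=0$, set
\[
\cL_{a,(i,z)}=a_i\,,\qquad\Phi_{a,(i,z)}=z+\one{i=j(a)}\,.
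\]
The learner is thus told only about its reserve, and that signal is masked by $z$. We have $E=N(F-1)+F$, $K=N\binom{N-1}{k}$ and $d=N-1$.

\begin{lemma}\label{lem:reserve}
The reserve game is nondegenerate and locally observable.
\end{lemma}

\begin{proof}
For a distribution $u$ and $i\in[N]$, let $w_i=\sum_zu_{(i,z)}$. An action is optimal exactly when it places its zeros on $k$ largest coordinates of $w$ and its $\frac12$ on a next largest. Each action is therefore uniquely optimal on a nonempty relatively open set, which proves nondegeneracy.

Let $a,b$ be neighbors. The distributions satisfying two different equations of the form $w_i=w_{i'}$ make up a set of dimension at most $E-3$. Hence some $u\in C_a\cap C_b$ has only one tie, and $b$ is obtained from $a$ by exchanging the two tied coordinates. These are adjacent in the sorted order of $w$ and carry different entries of $a$. So one of them is $j(a)$ and the other is $j(b)$. It follows that $a-b=\pm\frac12(e_{j(a)}-e_{j(b)})$. Therefore $\cL_{a,o}-\cL_{b,o}=\pm\frac12(\Phi_{a,o}-\Phi_{b,o})$ for every outcome $o$, with a sign that does not depend on $o$.
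\end{proof}

\begin{theorem}\label{thm:lower}
If $k\le N/4$ and $n\ge F^2k^2N/16$, then the reserve game satisfies
\[
R_n^*(G)\ge\frac{(F-1)\,k\sqrt{Nn}}{24}\,.
\]
\end{theorem}

The proof uses the change-of-measure argument of \citet{ACFS02}. The factor $F-1$ comes from the telescoping device in \citet[Theorem~5]{LS19a}.

\begin{proof}
Let $\epsilon=\frac18\sqrt{N/n}$, so that $k\epsilon\le1/(2F)$. Define
\[
\nu=\frac{e_1+e_F}{4}+\frac1{2F}\sum_{z=1}^Fe_z\,,\qquad
u^S=\sum_{z=1}^F\nu_ze_{(0,z)}+\epsilon\sum_{i\in S}\sum_{z=1}^{F-1}\big(e_{(i,z)}-e_{(0,z)}\big)\,.
\]
For $S\subseteq[N]$ with $|S|\le k$, the vector $u^S$ is a distribution. Fix a policy, and let $\E_S$ be the expectation when the outcomes are independent with law $u^S$. Action $a$ then has expected loss $\epsilon(F-1)\sum_{i\in S}a_i$, and the best action has loss zero.

If $j(a)\notin S$, the feedback of $a$ has law $\nu$. If $j(a)\in S$, the sum over $z$ telescopes and the law is $\nu'=\nu+\epsilon(e_F-e_1)$. Since $\nu'_1,\nu'_F\ge1/4$, we have $\operatorname{KL}(\nu,\nu')\le\chi^2(\nu,\nu')\le8\epsilon^2$.

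Take $|S'|=k-1$ and $i\notin S'$, and let $T_i$ count the rounds in which $i$ is the reserve. By the chain rule, the relative entropy between the histories under $S'$ and $S'\cup\{i\}$ is at most $8\epsilon^2\E_{S'}[T_i]$. Pinsker's inequality gives
\[
\E_{S'\cup\{i\}}\left[\sum_{t=1}^nA_{ti}\right]\ge n-\E_{S'}\left[\sum_{t=1}^n(1-A_{ti})\right]-2n\epsilon\sqrt{\E_{S'}[T_i]}\,.
\]
Now $\sum_i(1-A_{ti})=k+\frac12$ and $\sum_iT_i=n$. By Jensen's inequality, the average of the right-hand side over $i\notin S'$ is at least
\[
n\left(1-\frac{k+1/2}{N-k+1}-2\epsilon\sqrt{\frac{n}{N-k+1}}\right)\ge n\left(1-\frac38-\frac1{2\sqrt3}\right)\ge\frac n3\,.
\]
If $S'$ is uniform and $i$ is uniform outside it, then $S=S'\cup\{i\}$ is a uniform $k$-subset and $i$ is uniform in $S$. The regret averaged over $S$ is therefore at least $\epsilon(F-1)kn/3$.
\end{proof}

\begin{remark}
In the reserve game $\log K\le2k\log(eN/k)$. The regret is therefore at least of order $F\sqrt{dn}\,\log(K)/\log(eN/k)$, with $\log K$ outside the square root. The reason is geometric. Two typical actions are $\Omega(k)$ steps apart in the neighbor graph, and every step changes some loss by $\frac12$. The next section shows that direct comparisons bring $\log K$ back under the square root.
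\end{remark}

\section{Algorithm for point-locally observable games}

\paragraph{Preprocessing}
If $a,b\in\cA$ are not weak neighbors, then $\ip{\ell_a+\ell_b,u}-2m(u)$ is positive and continuous on the simplex. By compactness there is an $\epsilon_G\in(0,1]$ such that any two actions in $\cA$ with gap $\Delta_t$ below $\epsilon_G$ are weak neighbors \citep[compare][Lemma~7]{LS19a}. Let $A^*\in\cA$ be a best action in hindsight.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State Let $p_a=\mathbb P(A^*=a\mid\cF_{t-1})$ and $\cN=\{a\in\cA:\Delta_t(\ell_a)<\epsilon_G\}$
\State Let $\pi=p(\cA\setminus\cN)$, let $\gamma=\epsilon_G\pi/2$ and let $\hat a$ be a greedy action
\State Sample $A_t\in\cA$ from $P_b=p_b\one{b\in\cN}+\gamma/|\cA|+(\pi-\gamma)\one{b=\hat a}$
\EndFor
\end{algorithmic}
\caption{\textsc{LocalThompson}}\label{alg:point}
\end{algorithm}

\paragraph{Description}
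The algorithm is Thompson sampling, except that it reassigns the mass on clearly suboptimal actions. Most of that mass goes to the greedy action, and the loss saved pays for a little uniform exploration.

\begin{theorem}\label{thm:point}
For every point-locally observable game $G$ there is a constant $C_G$ such that
\[
R_n^*(G)\le8F\sqrt{n\,\dloc\min\{\log K,\,5d\}}+C_Gn^{1/3}\qquad\text{for all }n.
\]
\end{theorem}

The proof is in Appendix~\ref{app:point}. Since $\dloc<\Kloc$, this implies the asymptotic bound on the minimax regret in \citet[Theorem~3]{LS19a}. By Theorem~\ref{thm:lower}, the statement is false for nondegenerate locally observable games, whatever universal constant replaces $8$.

\begin{remark}\label{rem:cube}
The linear dependence on $d$ is attained by the hypercube bandit \citep{DHK07}. We recall the argument. Actions are $a\in\{\pm1\}^N$, outcomes are $(i,y)\in[N]\times\{\pm1\}$, and the learner sees its loss $\one{a_i\ne y}$. Let $n\ge N^2$ and $\epsilon=N/(4\sqrt n)$. Draw $\sigma\in\{\pm1\}^N$ uniformly and give $(i,y)$ probability $(1+\epsilon\sigma_iy)/(2N)$. Flipping $\sigma_i$ changes the law of the history by at most $\frac{16}3n(\epsilon/N)^2=\frac13$ in relative entropy. By Pinsker's inequality, each coordinate of $A_t$ is wrong with probability at least $\frac14$. Each wrong coordinate costs $\epsilon/N$, so $R_n^*(G)\ge N\sqrt n/16$. For Theorem~\ref{thm:main}(c), take $N=\lfloor E/2\rfloor$ and repeat an outcome if $E$ is odd.
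\end{remark}

\section{Algorithm for locally observable games}

We now ask whether any game is much harder than the reserve game. Assume that all pairs of neighbors are pairwise observable.

\paragraph{Estimating cuts}
Let $\cS$ be the set of all cuts of pairs of neighbors in $\cA$, and let $z_{ab}=(\ell_a+\ell_b)/2$. The \emph{price} $c_t(\psi)$ of $\psi\in\cS$ is the least value of $\Delta_t(z_{ab})$ over neighbors $(a,b)$ that have $\psi$ as a cut. To \emph{probe} $\psi$, take a minimizing pair with its sets $S,S'$, and play $a$ or $b$ with equal probability. Record $Y_t=2\one{\Phi_t\in S}-1$ if $a$ was played and $Y_t=1-2\one{\Phi_t\in S'}$ if $b$ was played. Then $Y_t=\pm1$, and its mean given the outcome is $\ip{\psi,u_t}$.

We use the theorem of \citet{KW60}. For any finite set of vectors in $\R^E$, there is a distribution on the set whose second moment matrix $H$ is invertible on their span and satisfies $v^\top H^+v\le E$ for every $v$ in the set.

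\begin{algorithm}[H]
\begin{algorithmic}[1]
\State \textbf{Input} $\gamma>0$
\For{$t=1,\dots,n$}
\State Let $\sigma_t(\psi)=1+c_t(\psi)/\gamma$ for $\psi\in\cS$
\State Let $\lambda_t$ be a Kiefer--Wolfowitz distribution for the vectors $\psi/\sqrt{\sigma_t(\psi)}$
\State Probe $\psi$ with probability $\lambda_t(\psi)/\sigma_t(\psi)$; with the remaining probability play greedily
\EndFor
\end{algorithmic}
\caption{\textsc{CutWatch}}\label{alg:cut}
\end{algorithm}

\paragraph{Description}
The algorithm spends an expected gap of at most $\gamma$ per round on exploration. This keeps its forecasts $\bar u_t$ accurate on every cheap cut. There are at most $(2E)^s$ cuts with $s$ nonzero entries, so the error on a cut scales with its Euclidean norm. By Lemma~\ref{lem:cut}, the cumulative error on an edge $ab$ is then about $\sqrt{FEn}\,\norm{\ell_{ab}}$. It remains to add these errors along the neighbor graph. Roughly speaking, a randomly perturbed leader crosses the graph along edges of total Euclidean length $E$.

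\begin{theorem}\label{thm:local}
If all pairs of neighbors in $G$ are pairwise observable, then for all $n\ge2$,
\[
R_n^*(G)\le640\,E^{3/2}\sqrt{Fn}\,\log^2n\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:local}.

\section{Summary and open problems}

For bounded feedback alphabets, the worst case over nondegenerate locally observable games is $\tilde\Theta(E^{3/2}\sqrt n)$. Point-local observability lowers this to $\Theta(E\sqrt n)$ asymptotically. Several questions remain. For large alphabets our bounds differ by a factor of $\sqrt F$, so the exponent of $E$ is only known to lie in $[3/2,2]$. We do not know whether the logarithms in Theorem~\ref{thm:local} are needed. Our adversarial policies come from minimax duality, and efficient ones would be welcome. Finally, Theorem~\ref{thm:local} does not cover games in which a comparison of neighbors requires degenerate or duplicate actions.

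\appendix

\section{Proof of Theorem~\ref{thm:point}}\label{app:point}

We bound the Bayesian regret of Algorithm~\ref{alg:point}. The proof combines the trace inequality of \citet{RV16}, chaining of mutual information \citep{AAV18,GROS24} and the square-root potential of \citet{LS19b}. Constants $C_G$ depend only on the game and may change from line to line.

\paragraph{Step 1: The regret in one round}
Condition on $\cF_{t-1}$ and drop $t$ from the notation. For $a$ with $p_a>0$, let $\delta^a=\E[u_t\mid\cF_{t-1},A^*=a]-\bar u$, and let $\delta^a=0$ otherwise. Then $\sum_ap_a\delta^a=0$. The conditional regret of the round is
\begin{equation}\label{eq:round}
\sum_b(P_b-p_b)\Delta(\ell_b)-\sum_ap_a\ip{\ell_a,\delta^a}\le-\gamma-\sum_ap_a\ip{\ell_a,\delta^a}\,,
\end{equation}
because the first sum is at most $\gamma-\epsilon_G\pi=-\gamma$.

Let $\tau_b(\delta)$ be the total variation distance between the feedback laws of $b$ under $\bar u+\delta$ and $\bar u$. A cut $\psi$ of $(a,b)$ has $|\ip{\psi,\delta}|\le\tau_a(\delta)+\tau_b(\delta)$. By Lemma~\ref{lem:cut}, weak neighbors therefore satisfy
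\begin{equation}\label{eq:tv}
|\ip{\ell_{ab},\delta}|\le2F\norm{\ell_{ab}}_\infty\big(\tau_a(\delta)+\tau_b(\delta)\big)\,.
\end{equation}
Summing along a path of neighbors gives $|\ip{x-x',\delta^a}|\le4FK\tau^a$ for all $x,x'\in\cX$, where $\tau^a=\max_{b\in\cA}\tau_b(\delta^a)$.

\paragraph{Step 2: Sets of small mass}
Let $H_t=\sum_a\sqrt{p_a}\sum_bP_b\tau_b(\delta^a)^2$. Any two distributions $\nu,\nu'$ at total variation distance $\tau$ satisfy $\sum_z\sqrt{\nu_z\nu'_z}\le1-\tau^2/2$. By Bayes' rule, the round therefore decreases $\sum_a\sqrt{p_a}$ by at least $H_t/2$ in conditional expectation. Hence $\sum_t\E[H_t]\le2\sqrt K$.

Suppose that $S\subseteq\cA$ has $p(S)\le2\pi$. If $\pi>0$, then Cauchy--Schwarz and $P_b\ge\gamma/K$ give
\begin{equation}\label{eq:small}
\sum_{a\in S}p_a\tau^a\le(2\pi)^{3/4}\sqrt{KH_t/\gamma}\le C_G\gamma^{1/4}\sqrt{H_t}\,.
\end{equation}
If $\pi=0$, the left-hand side vanishes.

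\paragraph{Step 3: Chaining}
Fix nested partitions $\cQ_0=\{\cA\},\cQ_1,\dots,\cQ_h$ of $\cA$, depending only on $G$, such that:
\begin{itemize}
\item the loss vectors in each block of $\cQ_j$ have $\norm{\cdot}_\infty$-diameter at most $2^{-j}$;
\item $|\cQ_j|\le\min\{K,9^{jd}\}$, and $\cQ_h$ consists of singletons.
\end{itemize}
To refine a block of $\cQ_j$, choose a maximal subset with pairwise distances above $2^{-j}/4$ and assign each action to its nearest member. Comparing volumes in the affine hull of $\cX$ shows that the subset has at most $9^d$ members.

For a block $Q$, let $x_Q$ be the mean of $\ell_a$ under $p$ conditioned on $Q\cap\cN$. If that set has no mass, let $x_Q$ be any loss vector of the block. Put $y_Q=x_Q-x_{Q^\uparrow}$, where $Q^\uparrow$ is the parent of $Q$. For $p(Q)>0$, put $\delta^Q=\sum_{a\in Q}p_a\delta^a/p(Q)$. Telescoping and $\sum_ap_a\delta^a=0$ give
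\[
\sum_ap_a\ip{\ell_a,\delta^a}=\sum_{j=1}^h\ \sum_{Q\in\cQ_j:\,p(Q)>0}p(Q)\ip{y_Q,\delta^Q}\,.
\]
Fix $j$ and call $Q\in\cQ_j$ \emph{good} if $p(Q\cap\cN)\ge p(Q)/2>0$. The other blocks have total mass at most $2\pi$. By \eqref{eq:small}, they contribute at most $C_G\gamma^{1/4}\sqrt{H_t}$ in absolute value.

The good blocks contribute the trace of the matrix $W_{QQ'}=\sqrt{p(Q)p(Q')}\ip{y_Q,\delta^{Q'}}$, indexed by good blocks. Each $y_Q$ here is an average of vectors $\ell_{ab}$, with $a$ drawn from $p$ on $Q\cap\cN$ and $b$ drawn from $p$ on $Q^\uparrow\cap\cN$. These are weak neighbors with $\norm{\ell_{ab}}_\infty\le2^{1-j}$. Thus $W$ has rank at most $\dloc$. Moreover, \eqref{eq:tv} and Jensen's inequality give
\[
\sum_{Q\text{ good}}p(Q)\ip{y_Q,\delta}^2\le2\sum_{Q\text{ good}}p(Q\cap\cN)\ip{y_Q,\delta}^2\le128F^24^{-j}\sum_{b\in\cN}p_b\tau_b(\delta)^2\,.
\]
Let $I_{tj}$ be the conditional mutual information between $(A_t,\Phi_t)$ and the block of $\cQ_j$ containing $A^*$. Since $p_b\le P_b$ on $\cN$, Pinsker's inequality bounds the squared Frobenius norm of $W$ by $64F^24^{-j}I_{tj}$. Therefore $|\operatorname{tr}W|\le8F2^{-j}\sqrt{\dloc I_{tj}}$.

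\paragraph{Step 4: Summing over rounds}
We have $C_G\gamma^{1/4}\sqrt{H_t}-\gamma\le C_G^{4/3}H_t^{2/3}$. So \eqref{eq:round} is at most $8F\sum_j2^{-j}\sqrt{\dloc I_{tj}}+C_GH_t^{2/3}$. The chain rule gives $\sum_t\E[I_{tj}]\le\log|\cQ_j|$. By Jensen's inequality, the Bayesian regret is at most
\[
8F\sqrt{n\dloc}\sum_{j\ge1}2^{-j}\sqrt{\min\{\log K,\,jd\log9\}}+C_Gn^{1/3}\,.
\]
Finally, $\sum_j2^{-j}\sqrt j\le\sqrt2$ and $2\log9\le5$. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $B=160E^{3/2}\sqrt{Fn}\log^2n$. We show that Algorithm~\ref{alg:cut} with $\gamma=B/n$ has Bayesian regret at most $4B$. We may assume $B\le n$, which implies $n\ge8E^3$ and $1/n\le\gamma\le1$. For an interval $J\subseteq[n]$ define
\[
\delta_t=u_t-\bar u_t\,,\qquad\delta_J=\sum_{t\in J}\delta_t\,,\qquad g_J(x)=\sum_{t\in J}\big(\gamma+\Delta_t(x)\big)\,.
\]
The function $g_J$ is affine, and it is nonnegative on $\cX$.

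We need two lemmas. The first says that the forecasts are accurate on cheap edges. Its proof uses the polynomial from \citet{Cat12} to handle estimators that may be very large.

\begin{lemma}\label{lem:forecast}
With probability at least $1-1/n$, all intervals $J$ and all neighbors $a,b\in\cA$ satisfy
\[
\ip{\ell_{ab},\delta_J}^2\le400FE\log(n)\,\norm{\ell_{ab}}^2\,g_J(z_{ab})/\gamma\,.
\]
\end{lemma}

\begin{proof}
Let $H_t=\sum_\psi\lambda_t(\psi)\psi\psi^\top/\sigma_t(\psi)$. Put $\hat u_t=Y_tH_t^+\psi_t$ if $\psi_t$ is probed in round $t$, and $\hat u_t=0$ in a greedy round. Fix $\psi\in\cS$ and let $X_t=\ip{\psi,\hat u_t}$. Let $\cG_t$ be generated by $\cF_t$ and the whole outcome sequence. Then
\[
\E[X_t\mid\cG_{t-1}]=\ip{\psi,u_t}\,,\qquad\E[X_t^2\mid\cG_{t-1}]=\psi^\top H_t^+\psi\le v_t:=E\sigma_t(\psi)\,.
\]
Given only $\cF_{t-1}$, the mean is $\ip{\psi,\bar u_t}$ and the same second moment bound holds.

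Fix $J$ and $\eta\in\R$, and let $\phi(y)=1+y+y^2/2>0$. Both
\[
Z^+=\prod_{t\in J}\phi(\eta X_t)e^{-\eta\ip{\psi,\bar u_t}-\eta^2v_t/2}\qquad\text{and}\qquad
Z^-=\prod_{t\in J}\phi(-\eta X_t)e^{\eta\ip{\psi,u_t}-\eta^2v_t/2}
\]
have expectation at most one. For the first, condition successively on $(\cF_t)$, and for the second on $(\cG_t)$. Let $V=\sum_{t\in J}v_t$. Since $\phi(y)\phi(-y)=1+y^4/4\ge1$, we have $Z^+Z^-\ge\exp(\eta\ip{\psi,\delta_J}-\eta^2V)$. By Markov's inequality, with probability at least $1-2e^{-L}$,
\[
\eta\ip{\psi,\delta_J}\le\eta^2V+2L\,.
\]

Take $L=8\norm{\psi}^2\log n$ and $\eta=\pm2^{-j}\sqrt L$ for $0\le j<n$. There are at most $n^2$ intervals and at most $(2E)^s\le n^s$ cuts with $\norm{\psi}^2=s$. The total failure probability is therefore at most $4n^3\sum_{s\ge1}n^{-7s}\le1/n$. Since $1\le V\le n^3$, one of these $j$ has $\sqrt V\le2^j\le2\sqrt V$. This choice gives $|\ip{\psi,\delta_J}|\le5\sqrt{LV}$. If $\psi$ is a cut of $(a,b)$, then $V\le Eg_J(z_{ab})/\gamma$. Now sum over the cuts in Lemma~\ref{lem:cut}.
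\end{proof}

The second lemma is geometric. It concerns the perturbed leader of \citet{KV05}, viewed as a smoothing of $m$ \citep{ALST14}. Counting the cell boundaries crossed by a randomly shifted segment is familiar from the shadow simplex method \citep{DH16}.

Let $r=B/E$ and let $\xi$ be uniform on $[0,r]^E$. For $w\in\R_+^E$, put $\Psi(w)=\E[m(w+\xi)]$. Let $x(w)\in\cX$ be the expectation of the almost surely unique minimizer of $\ip{\cdot,w+\xi}$ over $\cX$. Then $\Psi$ is concave with gradient $x(w)$, and $0\le\Psi-m\le B/2$. For neighbors $a,b\in\cA$, the \emph{wall} $W_{ab}$ is the cone generated by $C_a\cap C_b$. With sums taken over unordered pairs of neighbors, define
\[
\rho_{ab}(w)=\frac{\operatorname{vol}_{E-1}\big(W_{ab}\cap(w+[0,r]^E)\big)}{r^E\norm{\ell_{ab}}}\,,\qquad
M(w)=\sum_{ab}\rho_{ab}(w)\,\ell_{ab}\ell_{ab}^\top\,.
\]

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
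\item[(a)] If $w,w+v\in\R_+^E$, then $x(w)-x(w+v)=\int_0^1M(w+sv)v\,ds$.
\item[(b)] There is a concave $\tilde\Psi:\R_+^E\to\R$ with supergradients $\tilde x(w)\in\cX$ such that $-B/4\le\tilde\Psi-m\le B/2$ and, for every affine $g$ that is nonnegative on $\cX$,
\[
\sum_{ab}\rho_{ab}(w)\norm{\ell_{ab}}^2g(z_{ab})\le\frac{2E^2}{B}\,g(\tilde x(w))\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
No three of the vectors $\ell_a$, $a\in\cA$, are collinear, since the middle one would never be uniquely optimal. So, outside a set of dimension at most $E-2$, a point of $\R_+^E$ either has a unique optimal action in $\cA$ or lies on exactly one wall. In the latter case its optimal actions are the two that define the wall.

(a) Almost surely the segment from $w+\xi$ to $w+v+\xi$ avoids the exceptional set and meets walls only by crossing them. On crossing $W_{ab}$, the minimizer changes by $-\operatorname{sign}(\ip{\ell_{ab},v})\ell_{ab}$. The map $(s,y)\mapsto y-w-sv$ on $[0,1]\times W_{ab}$ has Jacobian $|\ip{\ell_{ab},v}|/\norm{\ell_{ab}}$. Hence the crossing has probability $|\ip{\ell_{ab},v}|\int_0^1\rho_{ab}(w+sv)\,ds$. Sum over walls.

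(b) Fix $i\in[E]$ and let $\zeta$ be uniform on $[-r,r]$, independent of $\xi$. Consider the convex problem
\begin{equation}\label{eq:prox}
\min_{x\in\cX}\ \ip{x,w}+\sum_{j\ne i}\xi_jx_j+\zeta x_i+\frac r2x_i^2\,.
\end{equation}
Its value is a concave function of the random coefficients, and every minimizer is a supergradient of that function. So the minimizer $X^i$ is almost surely unique. Let $\tilde\Psi(w)$ be the expected value of \eqref{eq:prox} and let $\tilde x(w)$ be $\E[X^i]$, both averaged over $i$. Then $\tilde\Psi$ is concave with supergradient $\tilde x(w)$. Substituting a minimizer of $\ip{\cdot,w}$ gives $\tilde\Psi\le m+B/2$. The value of \eqref{eq:prox} is at least $m(w)+\min\{\zeta,0\}$, which gives $\tilde\Psi\ge m-B/4$.

Take a wall $W_{ab}$ with $\beta=|\cL_{ai}-\cL_{bi}|>0$. Projection along coordinate $i$ scales volume on this wall by $\beta/\norm{\ell_{ab}}$. So with probability $r\beta\rho_{ab}(w)$ over $(\xi_j)_{j\ne i}$, there is an $s\in[0,r]$ such that setting $\xi_i=s$ puts $w+\xi$ on the wall.

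In that case let $x$ lie on the segment $[\ell_a,\ell_b]$ and let $\zeta=s-rx_i\in[-r,r]$. The gradient of the objective in \eqref{eq:prox} at $x$ is this point of the wall, and $x$ is optimal for it. Hence $x$ solves \eqref{eq:prox}. As $x$ moves along the segment, $\zeta$ moves affinely through an interval of probability $\beta/2$. The average of $g(X^i)$ over that interval is $g(z_{ab})$.

The events arising from different walls are almost surely disjoint. Indeed, $s=\zeta+rX^i_i$ is determined by the minimizer, and the exceptional set is almost surely avoided. Since $g\ge0$ on $\cX$,
\[
\E[g(X^i)]\ge\frac r2\sum_{ab}\rho_{ab}(w)(\cL_{ai}-\cL_{bi})^2g(z_{ab})\,.
\]
Summing over $i$ proves the claim.
\end{proof}

On the event of Lemma~\ref{lem:forecast}, the two lemmas show that all intervals $J$ and all $w\in\R_+^E$ satisfy
\begin{equation}\label{eq:key}
\delta_J^\top M(w)\delta_J\le\kappa\,g_J(\tilde x(w))\,,\qquad\kappa=\frac{800FE^3n\log n}{B^2}=\frac1{32\log^3n}\,.
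\end{equation}
We now prove the theorem in four steps. Steps 2 and 3 are deterministic and assume \eqref{eq:key}.

\paragraph{Step 1: Decomposition}
Write $\mu_t=m(\bar u_t)$, $\bar U_t=\sum_{s\le t}\bar u_s$, $U=\sum_tu_t$, $\delta=U-\bar U_n$ and $x_t=x(\bar U_t)$. The expected gap of $A_t$ is $\sum_\psi\lambda_t(\psi)c_t(\psi)/\sigma_t(\psi)\le\gamma$. Also $x_t$ is $\cF_{t-1}$-measurable, so $\E[\ip{x_t,\delta_t}]=0$. The Bayesian regret is therefore at most $B+\E[Z]$, where
\[
Z=\sum_t\mu_t-m(U)+\sum_t\ip{x_t,\delta_t}\le2n\,.
\]
Define
\[
\Gamma=m(\bar U_n)-\sum_t\mu_t\ge0\,,\qquad D=\Psi(\bar U_n)+\ip{x_n,\delta}-\Psi(U)\ge0\,,\qquad T=\sum_t\ip{x_t-x_n,\delta_t}\,.
\]
Since $0\le\Psi-m\le B/2$,
\begin{equation}\label{eq:decomp}
Z\le B/2+D+T-\Gamma\,.
\end{equation}
The quantity $\Gamma$ is what greedy play gains over every fixed action according to the forecasts. It will pay for the errors on expensive edges.

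\paragraph{Step 2: Bounding $D$}
Let $w_s=(1-s)\bar U_n+sU$ and $y_s=\tilde x(w_s)$. The supergradient inequality gives $\ip{y_s,w_s}\le\tilde\Psi(w_s)-\tilde\Psi(0)\le m(w_s)+B$. Together with $\ip{y_s,U}\ge m(U)$, this yields
\begin{align*}
(1-s)\big(\ip{y_s,\bar U_n}-m(\bar U_n)\big)&\le m(w_s)-(1-s)m(\bar U_n)-s\,m(U)+B\\
&\le\Psi(w_s)-(1-s)\Psi(\bar U_n)-s\Psi(U)+2B\le sD+2B\,.
\end{align*}
The last step uses $\Psi(w_s)\le\Psi(\bar U_n)+s\ip{x_n,\delta}$. Now $g_{[n]}(y)=B+\Gamma+\ip{y,\bar U_n}-m(\bar U_n)$. By Lemma~\ref{lem:geometry}(a) and \eqref{eq:key},
\[
D=\int_0^1(1-s)\,\delta^\top M(w_s)\delta\,ds\le\kappa(3B+\Gamma+D)\,.
\]
Since $\kappa\le1/4$, we conclude that $D\le B+\Gamma/3$.

\paragraph{Step 3: Bounding $T$}
For an interval $J=\{p,\dots,q\}$, let
\[
\omega(J)=\gamma|J|+\Psi(\bar U_q)-\Psi(\bar U_{p-1})-\sum_{t\in J}\mu_t\,,
\]
and define $\tilde\omega$ in the same way from $\tilde\Psi$. Both are additive over adjacent intervals. Both are nonnegative, because the supergradients lie in $\cX$. Their values on $[n]$ are at most $2B+\Gamma$.

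Bisect $[n]$ recursively to depth $\lceil\log_2n\rceil$. Each pair $t<t'$ is separated by exactly one split into a left half $J$ and a right half $I$. Hence
\[
T=\sum_{t<t'}\ip{x_{t'-1}-x_{t'},\delta_t}=\sum_{(J,I)}\ip{x_{\max J}-x_{\max I},\delta_J}\,.
\]
Fix a split. Put $v=\sum_{t\in I}\bar u_t$, redefine $w_s=\bar U_{\max J}+sv$, and let $h(s)=v^\top M(w_s)v$. By Lemma~\ref{lem:geometry}(a),
\[
\int_0^1h(s)\,ds=\ip{x(w_0)-x(w_1),v}\le|I|\,,\qquad
\int_0^1s\,h(s)\,ds=\Psi(w_1)-\Psi(w_0)-\ip{x(w_1),v}\,.
\]
Every $y\in\cX$ has $\ip{y,v}\ge\sum_{t\in I}\mu_t$. Therefore $\int_0^1(s+\gamma)h(s)\,ds\le\omega(I)$, and Cauchy--Schwarz gives
\[
\int_0^1\sqrt{h(s)}\,ds\le\sqrt{\omega(I)\log(1+1/\gamma)}\,.
\]
Next, the supergradient inequalities at $w_s$ and $w_1$ show that
\[
\tilde\Psi(w_1)-\tilde\Psi(\bar U_{\min J-1})\ge\Big\langle\tilde x(w_s),\sum_{t\in J}\bar u_t+sv\Big\rangle+(1-s)\ip{\tilde x(w_1),v}
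\ge\sum_{t\in J}\ip{\tilde x(w_s),\bar u_t}+\sum_{t\in I}\mu_t\,.
\]
Thus $g_J(\tilde x(w_s))\le\tilde\omega(J\cup I)$. Since $M$ is positive semidefinite, \eqref{eq:key} implies
\[
\ip{x_{\max J}-x_{\max I},\delta_J}=\int_0^1v^\top M(w_s)\delta_J\,ds\le\sqrt{\kappa\log(1+n)\,\omega(I)\,\tilde\omega(J\cup I)}\,.
\]
At each depth the intervals $J\cup I$ are disjoint. Apply Cauchy--Schwarz at each depth, and note that $\lceil\log_2n\rceil$ and $\log(1+n)$ are both at most $2\log n$. This gives
\[
T\le2\log(n)\sqrt{2\kappa\log n}\,(2B+\Gamma)=B+\Gamma/2\,.
\]

\paragraph{Step 4: Conclusion}
By \eqref{eq:decomp} and the last two steps, $Z\le5B/2$ with probability at least $1-1/n$. Since $Z\le2n$ always, the Bayesian regret is at most $7B/2+2\le4B$. This holds for every prior, so $R_n^*(G)\le4B$. \qed

\end{document}
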